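# A Short Convergence Proof for Federated Switching Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

FEDSGM, due to Upadhyay, Moon and Hashemi, solves convex constrained problems across clients using local steps, unbiased compression, and hard or soft switching. We give a single one-page convergence proof for all of its variants. The proof follows each client's distance to the optimum, for which $E$ local steps obey the same inequality as one step $E$ times as long. Without compression, we obtain the original theorems exactly as stated. With compression, those statements omit an expectation and are false if read literally. We prove the expected-value form that the original argument supports, with the same or better constants, and give counterexamples showing that corrections are necessary. The proof also removes a factor $\sqrt E$ from the rate.

## 1. Introduction

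Consider $n$ clients, each holding an objective $f_j$ and a constraint function $g_j$, who jointly seek

$$w^*\in\arg\min_{w\in\mathbb R^d}\Big\{f(w):=\frac1n\sum_{j=1}^n f_j(w)\quad\text{s.t.}\quad g(w):=\frac1n\sum_{j=1}^n g_j(w)\le0\Big\}.\tag{1}$$

The main result of Upadhyay, Moon and Hashemi [7, Theorems 1 and 2] is that FEDSGM reaches accuracy $\mathcal O(1/\sqrt T)$ on (1) in $T$ rounds. A proof has to deal with three features of the method.

**(i) Local updates.** Clients evaluate subgradients at their own iterates, while the guarantee concerns the server's iterates.

**(ii) Switching.** The function being decreased changes between rounds. Only nearly feasible rounds enter the output, so one must also show that such rounds exist.

**(iii) Compression.** The iterates are random, and so is the set of rounds being averaged.

**Limitations of existing approaches.** Switching between objective and constraint subgradients goes back to Polyak [5]. Centralized hard switching has a short analysis [1, Theorem 1], and centralized soft switching was introduced in [6]. Neither analysis involves local updates. Other federated work treats contractive compression with error feedback [2, 8] or stochastic minimax problems on compact domains [3].

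The only proof we know for the present setting is that of [7]. It expands the squared distance at the server, splits the cross term, applies Young's inequality twice, and bounds the accumulated squared drift. It then partitions the rounds, proves nonemptiness separately, and distinguishes two cases by the sign of a sum. Three lemmas support four versions of this argument.

**Contributions.**

- **One proof for all variants.** We expand the squared distance at the client, where it telescopes. One scalar inequality then handles both switching rules. No drift lemma, Young's inequality, partition of the rounds, or sign distinction is needed.
- **Sharper bounds.** Without compression, we obtain the soft switching threshold stated in [7], which the proof there doubles. A larger step size gives a rate independent of $E$.
- **A correct statement under compression.** The conclusion of [7] can fail both almost surely and in ordinary expectation. We prove it in a weighted expectation. For soft switching under heavy compression, the stated threshold can also fail, and we enlarge it by a factor $8/7$.

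The ingredients have precedents. The client estimate is the incremental subgradient estimate of Nedić and Bertsekas [4, Lemma 2.1] with identical components. Deducing nonemptiness from a strict inequality follows [1]. Blending the objective and constraint into one function appears in [6, Section 5.2], and the variance computation is the standard one, also used in [7]. We prove every step directly.

## 2. Problem Setup and Preliminaries

**Notation.** Rounds are indexed by $[T]=\{0,\dots,T-1\}$. The norm is Euclidean, $\nabla$ denotes a chosen subgradient, and $[z]_+=\max\{0,z\}$. We write $\mathbb E_t$ for expectation given everything preceding the compression in round $t$. A point $w$ is an *$\epsilon$-solution* if $f(w)-f(w^*)\le\epsilon$ and $g(w)\le\epsilon$. The hypotheses are those of [7].

**Assumption 1.** *All $f_j,g_j:\mathbb R^d\to\mathbb R$ are convex and $G$-Lipschitz.*

**Assumption 2 (Unbiased compression).** *The compressors $\mathcal C_j$ use independent randomness across clients and rounds. For every $x$, they satisfy $\mathbb E\,\mathcal C_j(x)=x$ and $\mathbb E\|\mathcal C_j(x)-x\|^2\le q_u\|x\|^2$.*

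The uncompressed method is the case $q_u=0$. Put $\kappa=q_u/n$ and $D=\|w_0-w^*\|$, and assume $D,G>0$. With $\Gamma=2E^2+E\kappa/2$, the threshold and step size of [7] are

$$\epsilon_0=\sqrt{\frac{2D^2G^2\Gamma}{ET}}=DG\sqrt{\frac{4E+\kappa}{T}},\qquad \eta_0=\sqrt{\frac{D^2}{2G^2ET\Gamma}}=\frac{D}{EG\sqrt{(4E+\kappa)T}}.\tag{2}$$

## 3. FEDSGM: Algorithm and Guarantees

Fix a threshold $\epsilon>0$ and a step size $\eta>0$. The hard switching rule is $\sigma(z)=\mathbb 1_{\{z>0\}}$, and the soft rule is $\sigma(z)=\min\{1,[1+\beta z]_+\}$. In round $t$, let

$$\sigma_t=\sigma(g(w_t)-\epsilon),\qquad a_t=1-\sigma_t.$$

Starting from $w^t_{j,0}=w_t$, the clients and then the server compute

$$w^t_{j,\tau+1}=w^t_{j,\tau}-\eta\big(a_t\nabla f_j(w^t_{j,\tau})+\sigma_t\nabla g_j(w^t_{j,\tau})\big),\qquad 0\le\tau<E,$$

$$w_{t+1}=w_t-\frac\eta n\sum_{j=1}^n\mathcal C_j\Big(\frac{w_t-w^t_{j,E}}{\eta}\Big).$$

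The output $\bar w$ is defined, whenever $W>0$, by

$$\mathcal A=\{t\in[T]:a_t>0\},\qquad W=\sum_{t\in[T]}a_t,\qquad \bar w=\frac1W\sum_{t\in[T]}a_tw_t.$$

Under the hard rule, $\bar w$ is the uniform average over rounds with $g(w_t)\le\epsilon$. Under the soft rule, it is a weighted average over rounds with $g(w_t)<\epsilon$. These are the two outputs of [7].

**Motivation for the weighted guarantee.** The proof in [7] takes expectations over the compressors and then treats the resulting inequality as valid for each run. If the expectation is kept, the random weight $W$ cannot be divided out. The conclusion then takes the following form.

**Definition.** The output is an *$\epsilon$-solution in weighted mean* if $\mathbb P(\mathcal A\ne\emptyset)>0$, if $g(\bar w)\le\epsilon$ whenever $\mathcal A\neq\emptyset$, and if

$$\frac{\mathbb E\big[W\,(f(\bar w)-f(w^*))\big]}{\mathbb E[W]}\le\epsilon.\tag{3}$$

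Products with $W$ are taken to be zero when $W=0$.

Without compression nothing is random. The definition then says exactly that $\mathcal A\ne\emptyset$ and that $\bar w$ exists and is an $\epsilon$-solution, which is the conclusion stated in [7].

**Theorem 1 (Hard switching).** *Let Assumptions 1 and 2 hold, and run the hard rule with $\eta=\eta_0$ and $\epsilon=\epsilon_0$. Then $\bar w$ is an $\epsilon$-solution in weighted mean. In particular, without compression, $\mathcal A\neq\emptyset$ and $\bar w$ is an $\epsilon$-solution of (1).*

**Theorem 2 (Soft switching).** *Let Assumptions 1 and 2 hold, and run the soft rule with $\eta=\eta_0$ and $\beta\ge2/\epsilon$. Suppose that either*

*(a) $\epsilon=\epsilon_0$ and $\kappa<12E-4$, or*

*(b) $\epsilon\ge\frac87\epsilon_0$, with $\kappa$ arbitrary.*

*Then $\bar w$ is an $\epsilon$-solution in weighted mean. In particular, without compression and with $\epsilon=\epsilon_0$, we have $\mathcal A\neq\emptyset$ and $\bar w$ is an $\epsilon$-solution of (1).*

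Appendix A proves both theorems at once. It shows that their conclusion holds for any parameters satisfying

$$\rho+\frac1{4\beta}<\epsilon,\qquad\text{where}\quad\rho:=\frac{D^2}{2\eta ET}+\frac{(1+\kappa)\eta EG^2}{2},\tag{4}$$

with $1/\beta:=0$ for the hard rule. We note some consequences.

- **No loss from local steps.** The step size $\eta=D/(EG\sqrt{(1+\kappa)T})$ gives $\rho=DG\sqrt{(1+\kappa)/T}$. Any $\epsilon>\rho$ then works for the hard rule, and any $\epsilon>\frac87\rho$ works for the soft rule with $\beta\ge2/\epsilon$. The factor $\sqrt E$ in the rate of [7] disappears.
- **Pooled runs.** By Jensen's inequality, the deterministic point $\mathbb E[W\bar w]/\mathbb E[W]$ is an $\epsilon$-solution in the ordinary sense. It is the almost sure limit of the $W$-weighted average of the outputs of independent runs.
- **Relation to the original statements.** We depart from [7] only under compression, by using (3) and by enlarging the soft threshold when $\kappa\ge12E-4$. Section 4 shows that neither change can simply be dropped. We do not claim that the constants $12E-4$ and $8/7$ are optimal.

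## 4. Counterexamples under Compression

These examples justify the form of the theorems and play no role in their proof. All have $E=1$, $\eta=\eta_0$, $\epsilon=\epsilon_0$, $w^*=0$ and $f(w^*)=0$.

### 4.1. The Output May Not Exist

Take $n=d=1$, $f=g=|w|$ and $w_0=1$, so that $D=G=1$. For an integer $q\ge1$, let $\mathcal C_1(x)$ equal $(1+q)x$ with probability $1/(1+q)$ and $0$ otherwise. Assumption 2 holds with $q_u=q$.

For $T=q+5$ we have $\epsilon<1$. With probability $(q/(1+q))^T$, every message is zero. All iterates then equal $1$, and $\mathcal A=\emptyset$ under either rule. This probability tends to $1/e$ as $q\to\infty$.

### 4.2. The Weight Cannot Be Omitted

Use the hard rule with $n=2$, $d=1$, $q_u=4$, $T>6$ and $w_0=1$. Set $\epsilon=\sqrt{6/T}$ and

$$f_1=|w|/2,\qquad f_2=0,\qquad g_1=w,\qquad g_2=(2\epsilon-1)w.$$

Then $f=|w|/4$, $g=\epsilon w$ and $D=G=1$, so indeed $\epsilon=\epsilon_0$. Let both compressors be the identity, except that

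$$\mathcal C_1(1/2)=1/2\pm1\ \text{ with equal probabilities},\qquad \mathcal C_1(1)=1-2\epsilon+2B/\epsilon,$$

where $B\sim\mathrm{Bernoulli}(\epsilon^2)$. Both values are unbiased, with variances $1$ and $4(1-\epsilon^2)$, so Assumption 2 holds.

Since $g(w_0)=\epsilon$, we always have $0\in\mathcal A$. With probability $1/2$, the first round gives $w_1=1+\eta/4$, so that $g(w_1)>\epsilon$. After that, the two messages cancel for as long as $B=0$. Hence $\mathcal A=\{0\}$ with probability at least $\frac12(1-6/T)^T$, and

$$\mathbb Ef(\bar w)-f(w^*)\ge\tfrac18(1-6/T)^T\longrightarrow e^{-6}/8.$$

Since $\epsilon\to0$, the ordinary expected gap is not even $\mathcal O(\epsilon)$ uniformly under Assumptions 1 and 2.

### 4.3. The Stated Soft Threshold Can Fail

Take $n=2$, $w=(x,y)\in\mathbb R^N\times\mathbb R$ and $w_0=(\mathbf 1,0)$, with

$$f_j=18\|x\|_\infty+(-1)^j80y,\qquad g_j=12\|x\|_\infty+(-1)^j80y.$$

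Here $D=\sqrt N$ and $G=82$. Choosing $q_u=504$ and $T=G^2N$ gives $\epsilon=16$ and $\eta=1/(16G^2)$. Let $\beta=2/\epsilon$. As the subgradient of $\|x\|_\infty$, use $\operatorname{sign}(x_i)e_i$ for the first index $i$ maximizing $|x_i|$.

Whenever $\|x\|_\infty=1$, we have $\sigma_t=1/2$, and the vectors to be compressed have the form $(\pm15e_i,\pm80)$. On these inputs, let $\mathcal C_j$ multiply the first block by $B_j/p$, where $B_j\sim\mathrm{Bernoulli}(p)$ and $p=15\eta/2$. On other inputs, let it be the identity. This is unbiased, with variance at most $225/p=480\cdot82^2<504(15^2+80^2)$, so Assumption 2 holds. The server update is

$$x_i\leftarrow x_i-\operatorname{sign}(x_i)(B_1+B_2).$$

Draw all $2T$ Bernoulli variables in advance, and let $K$ be their sum. Its mean is $15N/16$, and Chebyshev's inequality gives $\mathbb P(K\ge N)\le240/N$. If $K<N$, induction shows that all coordinates of $x$ stay in $\{-1,0,1\}$ and that some coordinate never leaves $1$. In that case $W=T/2$ and $f(\bar w)=18>\epsilon$.

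On every run, $W(f(\bar w)-\epsilon)\ge-16T$. Therefore

$$\mathbb E\big[W(f(\bar w)-\epsilon)\big]\ge T(1-17\cdot240/N)>0\qquad\text{for }N>4080.$$

So at the threshold $\epsilon_0$, inequality (3) fails, and the probability that $\bar w$ is an $\epsilon$-solution tends to zero as $N\to\infty$.

## 5. Conclusion

Measured by distance to the optimum, a round of FEDSGM obeys the bound for one stochastic subgradient step of size $\eta E$. Compression contributes a variance term, and soft switching costs at most $1/(4\beta)$ per round. Together these facts give condition (4), which covers every variant of the method.

## Appendix A. Proofs

Write $\gamma=\eta E$ and $r_t=a_t\big(f(w_t)-f(w^*)\big)+\sigma_t\,g(w_t)$.

### A.1. Lemma

**Lemma 3 (One round).** *Under Assumptions 1 and 2, every round satisfies*

$$\mathbb E_t\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\gamma r_t+(1+\kappa)\gamma^2G^2.$$

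**Proof.** Client $j$ takes subgradient steps on the convex $G$-Lipschitz function $h_j=a_tf_j+\sigma_tg_j$. Its iterates $x_\tau=w^t_{j,\tau}$ satisfy $\|x_\tau-w_t\|\le\tau\eta G$, so $h_j(x_\tau)\ge h_j(w_t)-\tau\eta G^2$. Expanding the square and using the subgradient inequality gives

$$\begin{aligned}\|x_{\tau+1}-w^*\|^2-\|x_\tau-w^*\|^2&\le-2\eta\big(h_j(x_\tau)-h_j(w^*)\big)+\eta^2G^2\\&\le-2\eta\big(h_j(w_t)-h_j(w^*)\big)+(2\tau+1)\eta^2G^2.\end{aligned}$$

The first $E$ odd numbers sum to $E^2$. Hence

$$\|w^t_{j,E}-w^*\|^2\le\|w_t-w^*\|^2-2\gamma\big(h_j(w_t)-h_j(w^*)\big)+\gamma^2G^2.\tag{5}$$

The point $w_{t+1}$ is the average of the $w^t_{j,E}$ plus $n$ conditionally independent, centered compression errors. Each error has second moment at most $q_u\|w_t-w^t_{j,E}\|^2/n^2\le q_u\gamma^2G^2/n^2$. By convexity of the squared norm,

$$\mathbb E_t\|w_{t+1}-w^*\|^2\le\frac1n\sum_{j=1}^n\|w^t_{j,E}-w^*\|^2+\kappa\gamma^2G^2.$$

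Substitute (5), and note that $\frac1n\sum_j\big(h_j(w_t)-h_j(w^*)\big)=r_t-\sigma_tg(w^*)\ge r_t$. ∎

### A.2. Main Theorems: Hard and Soft Switching

**Proof of Theorems 1 and 2.** The updates have bounded second moments and $f,g$ are Lipschitz, so all expectations below are finite. Taking expectations in Lemma 3 and summing over $t$ gives $\mathbb E\sum_tr_t\le T\rho$, with $\rho$ as in (4).

Both rules satisfy $z\sigma(z)\ge-1/(4\beta)$. Indeed, the product is negative only for the soft rule with $-1/\beta<z<0$, where it equals $z+\beta z^2$. We apply Jensen's inequality and then this bound at $z=g(w_t)-\epsilon$:

$$\begin{aligned}\mathbb E\big[W(f(\bar w)-f(w^*)-\epsilon)\big]&\le\mathbb E\sum_ta_t\big(f(w_t)-f(w^*)-\epsilon\big)\\&=\mathbb E\sum_t\big[r_t-\epsilon-\sigma_t(g(w_t)-\epsilon)\big]\\&\le T\Big(\rho+\frac1{4\beta}-\epsilon\Big).\end{aligned}$$

Under (4), the last expression is negative. This forces $\mathbb P(W>0)>0$ and gives (3). Whenever $W>0$, the point $\bar w$ is a convex combination of points with $g\le\epsilon$, so $g(\bar w)\le\epsilon$.

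It remains to check (4). For $\eta=\eta_0$, substituting (2) gives

$$\rho=\frac{\epsilon_0}2\Big(1+\frac{1+\kappa}{4E+\kappa}\Big)<\epsilon_0,$$

which proves Theorem 1. For Theorem 2 we have $1/(4\beta)\le\epsilon/8$, so it suffices that $\rho<\frac78\epsilon$. Under (a), this is equivalent to $\kappa<12E-4$. Under (b), it follows from $\rho<\epsilon_0$. ∎
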